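\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{Pone}{Problem (P1)}
\newtheorem*{Ptwo}{Problem (P2)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Privacy Thresholds in Linear Quadratic Graphon Field Control with Factor Noise: Analysis via Krylov Matrices}
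\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-14mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
Xu, Gou and Huang designed decentralized strategies for linear quadratic graphon field control which do not require the adjacency matrix to be published. We ask whether the closed-loop trajectory discloses the matrix anyway. The graphon has finite rank, the horizon is fixed, and the noise of the $N$ agents consists of $d$ common factors and an isotropic residual of variance $\exp(-(\gamma+o(1))\sqrt{N\log N})$. Suppose that each weight is selected by a secret fair bit from two public random candidates with bounded densities, and that the initial state and the discretized eigenfunctions of the graphon lie in the span of the factors. We prove that the states then carry $(\min\{d\gamma^2/8,(\log 2)/2\}+o(1))N^2$ nats about the bits, with an all-or-nothing transition at $\gamma_*=2\sqrt{(\log 2)/d}$. Above $\gamma_*$ the whole matrix can be recovered exactly. Below it, no estimator finds asymptotically more than half of the bits on average. For dense unweighted random graphs with equicorrelated noise and slightly randomized initial states, we obtain the same scale, up to a constant factor in $\gamma$, when all agents pool their information.
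\end{minipage}
\end{center}

\section{Introduction}
\qquad Mean field theory replaces the interaction of many agents by a limit object, from which each agent computes a nearly optimal strategy. This is done for games in \cite{HMC,LL} and for social optima in \cite{HCM}. When the agents interact through a dense graph, the limit object is a graphon \cite{Lovasz}. Graphon control of linear networks was developed by Gao and Caines \cite{GC}, and extended to correlated noise by Dunyak and Caines \cite{DC}.

Xu, Gou and Huang \cite{XGH} proposed to use the graphon limit for privacy. In their scheme a planner keeps the adjacency matrix $M_N$ secret and announces only limit data. Each agent acts on its own state and on $d$ public Brownian motions. The scheme is asymptotically socially optimal provided that the noise outside these $d$ directions vanishes as $N\to\infty$. However, $M_N$ still drives the states, and the vanishing part of the noise is the part that masks it. This leads to the question of the present paper: \emph{how much residual noise is needed to keep the graph secret?}

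Several lines of work are close to this question. Protection of a topology by added noise or by feedback is studied for consensus networks in \cite{KCG,Li1,Li2}. Bento, Ibrahimi and Montanari \cite{BIM} used mutual information to bound from below the time needed to learn a linear diffusion with isotropic noise. Tsiamis and Pappas \cite{TP} showed that linear systems excited in few directions can require exponentially many samples in the worst case. Du, Ha and Sol\'e-Pi \cite{DHS} found, up to a constant factor, the amount of voter model data that determines a random graph. In the absence of noise, the $N$ Krylov vectors $\mathbf 1,M_N\mathbf 1,\dots,M_N^{N-1}\mathbf 1$ determine almost every graph \cite{LS,OT}. For regression with an independent random design, it is known that very few precise measurements can determine a discrete vector \cite{GKZ}, and that recovery can be an all-or-nothing phenomenon \cite{RXZ}. We are not aware of a recovery threshold for a dense graph observed along one trajectory of fixed length under nearly finite rank excitation. The main difficulty is that the regressors are generated by the unknown matrix itself and are extremely ill conditioned.

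We assume that the graphon has finite rank, that the correlation matrix has $d$ eigenvalues of order $N$, and that its other eigenvalues equal $\eps_N=\exp(-(\gamma+o(1))\sqrt{N\log N})$. The observer knows all model data except the graph. There are three contributions. First, we bound the disclosed information by a constant times $\gamma^2N^2$, up to $o(N^2)$, for priors on at most $2^{N^2}$ matrices that are spectrally close to the graphon (Proposition \ref{upper}). Second, we find the exact asymptotic information and an all-or-nothing threshold at $\gamma_*=2\sqrt{(\log2)/d}$ (Theorem \ref{sharp}). Here every weight is one of two public random candidates, the states are observed, and the initial state and the graphon are aligned with the noise factors. The threshold does not depend on the horizon, the cost, or the strength of the nonzero coupling. Third, we treat dense unweighted random graphs with equicorrelated noise and slightly randomized initial states. The coalition of all agents learns little when $\gamma$ is small and recovers the graph when $\gamma>3$ (Theorem \ref{simple}). In this last model our constants do not match. All recovery results are information theoretic, since our estimators are exhaustive searches.

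The following heuristic explains the scale. The $k$th Krylov vector of the centered and normalized matrix enters the trajectory with amplitude about $N^{-k/2}/k!$, which is $N^{-(1+o(1))k}$ when $k$ is near $\sqrt N$. With $\ell=\log(1/\eps_N)$, each agent therefore emits about $d\sum_k(\ell/2-k\log N)_+\approx d\ell^2/(8\log N)$ nats. The entropy of the graph per agent is about $(N/2)\log 2$, and the two quantities agree at $\gamma_*$.

Section 2 collects the tools and Section 3 formulates the problems. Section 4 proves the information bound. Section 5 establishes the sharp threshold, Section 6 deals with unweighted graphs, and Section 7 concludes.

\medskip\noindent
\emph{Notation}: $|\cdot|$, $|\cdot|_F$ and $\|\cdot\|_{op}$ are the Euclidean, Frobenius and operator norms, and $\|\cdot\|$ is the $L^2(0,T)$ norm of a scalar or vector function. $P_V$ is the orthogonal projection onto $V$, and $\R^S$ is the space of vectors supported on $S$. Mutual information $\cI$ and relative entropy $\KL$ are in nats. Constants $C$ may change from line to line and depend only on the fixed model data. Throughout, $N$ is sufficiently large.

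\section{Preliminaries}
\subsection{Polynomials and nets}
\qquad Let $(\cJ f)(t)=\int_0^tf(s)ds$, so that $\|\cJ^k\|_{op}\le T^k/k!$ on $L^2(0,T)$. For a polynomial $p$, let $|p|$ be the Euclidean norm of its coefficients. If $p,q$ have degree at most $n$, where $n\ge1$, then
\begin{equation}\label{poly}
e^{-Cn}|p|\le\|p\|\le e^{Cn}|p|,\qquad |pq|\ge e^{-Cn}|p|\,|q|.
\end{equation}
The first bounds follow by expansion in Legendre polynomials. The last holds because the Mahler measure is multiplicative and lies between $2^{-n}|p|$ and $|p|$. We also use that a ball or sphere of radius $r$ in $\R^n$ has a $\delta$-net of at most $\max\{1,3r/\delta\}^n$ points.

\subsection{Some probabilistic estimates}
\qquad A symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $2$ has norm at most $C\sqrt N$ with probability at least $1-4e^{-N}$ \cite[Cor.~4.4.8]{Ver}. If $\widetilde W$ is a Brownian motion with covariance matrix at least $\eps I$ and $h$ is adapted, then F\"ollmer's inequality \cite[Prop.~1]{Lehec} gives
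\begin{equation}\label{follmer}
\KL\big(\mathrm{Law}(\widetilde W+\cJ h)\,\big|\,\mathrm{Law}(\widetilde W)\big)\le\frac1{2\eps}\E\|h\|^2 .
\end{equation}
The next bound is due to Rudelson and Vershynin \cite{RV}, up to the constant. We need it on every affine subspace, so we recall its derivation from the Brascamp--Lieb inequality, in the spirit of \cite{LPP}.

\begin{lemma}\label{section}
Let $f(x)=\prod_if_i(x_i)$, where the $f_i$ are probability densities bounded everywhere by $\kappa$. The integral of $f$ over any affine subspace $x+\cL$ of codimension $p$ is at most $(\sqrt e\kappa)^p$.
\end{lemma}
\begin{proof}
Put $c_i=|P_\cL e_i|^2$ and $u_i=P_\cL e_i/\sqrt{c_i}$. Factors with $c_i=0$ are constant on $x+\cL$ and at most $\kappa$. Since $\sum c_iu_iu_i^\top=I_\cL$, Ball's form of the Brascamp--Lieb inequality \cite{Ball} states that $\int_\cL\prod g_i(u_i^\top y)^{c_i}dy\le\prod(\int g_i)^{c_i}$ for $g_i\ge0$. Taking $g_i(t)=f_i(x_i+\sqrt{c_i}\,t)^{1/c_i}$ gives the bound $\prod\kappa^{1-c_i}c_i^{-c_i/2}$. Finally, $c^{-c}\le e^{1-c}$ and $\sum(1-c_i)=p$.
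\end{proof}

\section{Problem Formulation}
\qquad We recall the model of \cite{XGH}. The matrix $M_N=[m_{ij}]$ is symmetric with entries in $[-1,1]$, and
$$
dx_t^i=\Big[Ax_t^i+Bu_t^i+\frac bN\sum_{j=1}^Nm_{ij}x_t^j\Big]dt+\sigma d\widetilde W_t^i,\qquad 0\le t\le T.
$$
The Brownian motion $\widetilde W$ has correlation matrix $Q_N$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $v_j$. The graph, the initial state and the noise are mutually independent. With $Q,Q_T\ge0$ and $R>0$, the social cost is
$$
\frac12\sum_{i=1}^N\E\Big[\int_0^T\Big(Q\Big(x_t^i-\frac\Gamma N\sum_jm_{ij}x_t^j\Big)^2+R(u_t^i)^2\Big)dt+Q_T(x_T^i)^2\Big].
$$

\begin{assumption}\label{noise}
We have $b\sigma\neq0$. For fixed $d\ge1$ and $c_0>0$, $\lambda_d\ge c_0N$ and $\lambda_{d+1}=\dots=\lambda_N=\eps$, where $\eps=\eps_N\in(0,1)$. The number $\ell=\log(1/\eps)$ satisfies $\ell/\sqrt{N\log N}\to\gamma\in[0,\infty]$. The graphon $M$ has finite rank $L$, with nonzero eigenvalues $\lambda_l^M$ and orthonormal eigenfunctions $f_l$.
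\end{assumption}

Put $V=\mathrm{span}(v_1,\dots,v_d)$ and $W^j=v_j^\top\widetilde W/\sqrt{\lambda_j}$. Then $\widetilde W=\sum_{j\le d}\sqrt{\lambda_j}v_jW^j+\sqrt\eps\,W^\perp$, where $W^\perp$ is a standard Brownian motion in $V^\perp$. The processes $W^1,\dots,W^d$ are the public signals. Let $\bar f_l(i)=N\int_{(i-1)/N}^{i/N}f_l$, so that $|\bar f_l|\le\sqrt N$. The strategies of \cite[Sec.~6]{XGH} are
\begin{equation}\label{strategy}
\begin{split}
\hat u_t^i&=-\frac{2B}R\Big[\Pi_t^\perp x_t^i+\sum_{l=1}^L(\bar\Pi_t^l-\Pi_t^\perp)\varphi_t^l\bar f_l(i)\Big],\\
d\varphi_t^l&=\Big(A+b\lambda_l^M-\frac{2B^2}R\bar\Pi_t^l\Big)\varphi_t^ldt+\sum_{j=1}^dc_{lj}dW_t^j .
\end{split}
\end{equation}
Here $\Pi^\perp$ and $\bar\Pi^l$ solve scalar Riccati equations, and $c_{lj}$, $\varphi_0^l$ are constants computed from the limit data. We only use that these objects are deterministic, continuous in time and independent of $N$. Under \eqref{strategy}, the state $X=(x^1,\dots,x^N)^\top$ solves
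\begin{equation}\label{closed}
dX_t=\Big(\alpha_tX_t+\frac bNM_NX_t+F_t\Big)dt+\sigma d\widetilde W_t,
\end{equation}
where $\alpha=A-\frac{2B^2}R\Pi^\perp$ and $F=-\frac{2B^2}R\sum_l(\bar\Pi^l-\Pi^\perp)\varphi^l\bar f_l$. All noises are additive, so $F$ and $X$ are causal affine functions of the path $\widetilde W$.

The matrix $\bar M_N=\sum_l\lambda_l^M\bar f_l\bar f_l^\top$ consists of the cell averages of $M$. Define
$$
H=\frac{M_N-\bar M_N}{\sqrt N},\qquad g_t=e^{-\int_0^t\alpha_sds},\qquad Z_t=g_tX_t,\qquad \zeta_t=\int_0^tg_sdW_s^\perp,
$$
$$
Y_t=X_0+\int_0^tg_s\Big(\frac bN\bar M_NX_s+F_s\Big)ds+\sigma\sum_{j\le d}\sqrt{\lambda_j}\,v_j\int_0^tg_sdW_s^j .
$$
Then \eqref{closed} becomes
\begin{equation}\label{Z}
Z=Y+\sigma\sqrt\eps\,\zeta+\frac b{\sqrt N}H\cJ Z=\sum_{k\ge0}\Big(\frac b{\sqrt N}\Big)^kH^k\cJ^k(Y+\sigma\sqrt\eps\,\zeta).
\end{equation}
The process $Y$ takes values in $\widehat V=\mathrm{span}(V,X_0,\bar f_1,\dots,\bar f_L)$. Since $\|M_N\|_{op},\|\bar M_N\|_{op}\le N$ and $\mathrm{tr}\,Q_N=N$, Gronwall's inequality gives, for fixed $M_N$ and $X_0$,
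\begin{equation}\label{moment}
\E\big(\|Y\|^2+\|\zeta\|^2\big)\le C(N+|X_0|^2).
\end{equation}

We consider two priors. In the first, the observer has narrowed each weight down to two candidates. This way of measuring information about continuous data is borrowed from Steinke and Zakynthinou \cite{SZ}.

\begin{assumption}\label{lists}
For $i\le j$, $m_{ij}=w_{ij}^{a_{ij}}$. The $a_{ij}$ are fair bits, the candidates $w_{ij}^0,w_{ij}^1\in[-1,1]$ have densities bounded by a fixed $\kappa$, all these variables are independent, and $\E M_N=\bar M_N$. The state $X_0$ is deterministic with $|X_0|\le C\sqrt N$, and $X_0,\bar f_1,\dots,\bar f_L\in V$.
\end{assumption}

\begin{assumption}\label{bern}
For a fixed $\delta>0$, $\delta\le M\le1-\delta$. We have $m_{ii}=0$, and the $m_{ij}$, $i<j$, are independent Bernoulli variables with means $\bar M_N(i,j)$. Moreover $d=1$, $Q_N=(1-\eps)\mathbf 1\mathbf 1^\top+\eps I$, and $X_0=x+\xi/N$, where $x$ is deterministic, $|x|\le C\sqrt N$, and $\xi$ is a standard Gaussian vector.
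\end{assumption}

By Section 2.2, we can fix $C_0\ge1$ such that $\PP(\|H\|_{op}>C_0)\le4e^{-N}$ under either assumption. The observer knows the coefficients, the strategies, the prior and $Q_N$.

\begin{Pone}
Under Assumptions \ref{noise} and \ref{lists}, determine what the candidates $w$ and the path $X=(X_t)_{t\le T}$ reveal about the bits $a$.
\end{Pone}
\begin{Ptwo}
Under Assumptions \ref{noise} and \ref{bern}, determine what the pooled information $(X,W^1)$ of all agents reveals about $M_N$.
\end{Ptwo}

The public signals are not given to the observer in Problem (P1). Together with $X$ they determine $P_VM_NX_t$ without error, and such exact real numbers distinguish continuous candidates at any noise level.

\section{Upper bound on the disclosed information}
\begin{proposition}\label{upper}
Let Assumption \ref{noise} hold with $\gamma<\infty$, let $X_0$ be deterministic, and let $\dim\widehat V\le r$ with $r$ fixed. If the random matrix $M_N$ takes at most $2^{N^2}$ values, then
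$$
\cI(M_N;X)\le\Big(\frac{r\gamma^2}8+o(1)\Big)N^2+N^2\,\PP(\|H\|_{op}>C_0)+\frac{C|X_0|^2}N,
$$
uniformly in $X_0$ and in the law of $M_N$. If in addition $V=\R\mathbf 1$ and $M_N$ has entries in $\{0,1\}$, the same bound holds for $\cI(M_N;X,W^1)$.
\end{proposition}

We first compare two graphs.

\begin{lemma}\label{twopoint}
Fix $X_0$ and two adjacency matrices $M_N$ and $M_N'=M_N+D$. The relative entropy of the law of $X$ under $M_N$ with respect to its law under $M_N'$ is at most $C\eps^{-1}N^{-2}\E\|DZ\|^2$, with the expectation taken under $M_N$. If $DP_V=0$, the same holds for $(X,W^1,\dots,W^d)$.
\end{lemma}
\begin{proof}
Replacing $\widetilde W$ by $\widetilde W'=\widetilde W+\cJ h$ changes $F_t$ by $(\mathcal Rh)_t=\int_0^t\mathcal R(t,s)P_Vh_sds$. The kernel is bounded uniformly in $N$, because $|\bar f_l|\le\sqrt N$ and $\lambda_d\ge c_0N$. Let $X$ solve \eqref{closed} with $M_N$, and let $h$ solve the Volterra equation
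$$
\sigma h+\mathcal Rh=-\frac bNDX .
$$
Then $h$ is adapted and $\|h\|\le C\|DZ\|/N$. By construction, $X$ also solves \eqref{closed} with the matrix $M_N'$ and the noise path $\widetilde W'$. The claim follows from \eqref{follmer} and the data processing inequality. If $DP_V=0$, then $h=-bDX/(\sigma N)$ is orthogonal to $V$, so $\widetilde W'$ and $\widetilde W$ give the same public signals.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Put $\omega_k=(|b|T)^kN^{-k/2}/k!$, which decreases in $k$. Let $\delta_0=0$ and $\delta_k=2^{-k}\sqrt\eps/\omega_{k-1}$ for $k\ge1$. Fix an orthonormal basis of $\widehat V$. For each basis vector $v$ and each $k\ge1$, round $H^kv$ to a $\delta_k$-net of the ball of radius $C_0^k$. This divides the matrices with $\|H\|_{op}\le C_0$ into cells. The logarithm of the number of cells is at most
$$
rN\sum_{k\ge0}\Big(\log\frac{3(2C_0)^{k+1}\omega_k}{\sqrt\eps}\Big)_+\le rN\sum_{k\ge0}\Big(\frac\ell2-\frac k2\log N-\log k!+C(k+1)\Big)_+ .
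$$
The terms with $k\le\sqrt N/\log N$ add up to $o(N)$. For larger $k$ we have $\log k!\ge(\frac12-o(1))k\log N$, so those terms add up to at most $(1+o(1))\ell^2/(8\log N)$. The whole expression is thus at most $(r\gamma^2/8+o(1))N^2$.

Let $H,H'$ belong to the same cell. The identity
$$
(H'-H)H^kv=H'(H^kv-H'^kv)+(H'^{k+1}v-H^{k+1}v)
$$
gives $\omega_k|(H'-H)H^kv|\le2\omega_k(C_0\delta_k+\delta_{k+1})\le C2^{-k}\sqrt\eps$. Since $Y$ takes values in $\widehat V$ and $D=\sqrt N(H'-H)$, expansion \eqref{Z} yields $\|DZ\|\le C\sqrt{N\eps}\,(\|Y\|+\|\zeta\|)$. By \eqref{moment} and Lemma \ref{twopoint}, any two matrices in a cell give laws with relative entropy at most $C(1+|X_0|^2/N)$. By convexity, this also bounds the mutual information conditional on that cell.

Put the remaining matrices in one further cell, on which the conditional information is at most $N^2$. Adding the entropy of the cell index proves the first claim. For the second, refine the cells by the value of $M_N\mathbf 1$. This multiplies their number by at most $(N+1)^N$ and ensures $DP_V=0$.
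\end{proof}

\section{The sharp threshold}
\qquad The following theorem solves Problem (P1).

\begin{theorem}\label{sharp}
Let Assumptions \ref{noise} and \ref{lists} hold, and put $\gamma_*=2\sqrt{(\log2)/d}$. Then
$$
\lim_{N\to\infty}\frac1{N^2}\,\cI(a;X\mid w)=\min\Big\{\frac{d\gamma^2}8,\frac{\log2}2\Big\}.
$$
If $\gamma>\gamma_*$, some estimator based on $(w,X)$ equals $M_N$ with probability $1-o(1)$. If $\gamma<\gamma_*$, then for every estimator based on $(w,X)$ the expected fraction of correct bits is at most $\frac12+o(1)$.
\end{theorem}

We prepare the proof with three lemmas and a proposition. In them we assume $0<\gamma<\infty$, and we use $\eps$ only through the inequality $\eps\le e^{-\ell}$. Put $\theta=d\gamma^2/8$ and $K=\lceil\ell/\log N\rceil$, so that
$$
\log N=o(K),\qquad K=o(\ell),\qquad K^2=o(N),\qquad K\ell=O(N).
$$
Let $\cK$ be the matrix with columns $N^{-k}H^kv_j$, $0\le k\le K$, $1\le j\le d$. The first lemma shows that one Brownian trajectory separates these columns with a negligible loss.

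\begin{lemma}\label{time}
Uniformly over fixed matrices $M_N$ with $\|H\|_{op}\le C_0$, with probability $1-o(1)$,
$$
|\cK^\top u|\le e^{CK}\big(\|u^\top\cJ Z\|+e^{-\ell/2}|u|\big)\qquad\text{for all }u\in\R^N .
$$
\end{lemma}
\begin{proof}
Since $\widehat V=V$, we can write $Y=\sqrt N\sum_{j\le d}y^jv_j$. For $c=(c_{jk})\in\R^{d(K+1)}$ put
$$
\cT c=\sum_{j=1}^dp_j(K\cJ)y^j,\qquad p_j(z)=\sum_{k=0}^Kc_{jk}z^{k+1}.
$$
By \eqref{moment}, the event $\Omega_0=\{\|Y\|+\|\zeta\|\le N\}$ has probability $1-o(1)$. On it $\|\cT\|_{op}\le e^{CK}$, because $\|(K\cJ)^k\|_{op}\le e^{KT}$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{Tlower}
\|\cT c\|\ge e^{-CK}|c|\qquad\text{for all }c .
\end{equation}

For a polynomial $q(z)=\sum q_kz^k$ let $\hat q(t)=\sum q_k(Kt)^k/k!$. Then $p(K\cJ)\hat q=\widehat{pq}$. For $k=O(K)$, the factors $K^k/k!$ lie between $e^{-CK}$ and $e^K$.

Replacing $W=(W^1,\dots,W^d)$ by $W+\cJ\psi$ changes $y$ by a deterministic function $\phi$ with $\phi_0=0$ and
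$$
\dot\phi_t=\sigma g_t\,\mathrm{diag}\Big(\sqrt{\lambda_j/N}\Big)\psi_t+\int_0^t\mathcal R_1(t,s)\psi_sds,\qquad\|\mathcal R_1(t,s)\|_{op}\le C .
$$
As $\lambda_j/N\ge c_0$, this Volterra equation can be solved for $\psi$, and $\|\psi\|\le C\|\dot\phi\|$.

Fix a unit vector $c$ and an index $j$ with $|p_j|\ge d^{-1/2}$. Let $n=2d(K+1)$. The choices $\phi=\hat q\,e_j$, with $\deg q\le n$ and $q(0)=0$, give an $n$-dimensional space of functions $\psi$. Such a shift changes $\cT c$ by $\widehat{p_jq}$. By \eqref{poly}, $\|\widehat{p_jq}\|\ge e^{-CK}|q|$ and $\|\psi\|\le e^{CK}|q|$. Take an orthonormal basis $\psi_1,\dots,\psi_n$ of this space and put $G_i=\int_0^T\psi_i^\top dW$. The vector $G$ is standard Gaussian and independent of $(W-\sum_iG_i\cJ\psi_i,W^\perp)$. Given the latter pair, the values of $G$ for which $\|\cT c\|\le2\tau_0$ form a set of diameter at most $e^{CK}\tau_0$. Hence
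$$
\PP(\|\cT c\|\le2\tau_0)\le(e^{CK}\tau_0)^n\qquad(0<\tau_0<1).
$$
The unit sphere has a $\tau_0e^{-CK}$-net of at most $(3e^{CK}/\tau_0)^{n/2}$ points. Taking $\tau_0=e^{-C'K}$ with $C'$ large, a union bound and the bound on $\|\cT\|_{op}$ prove \eqref{Tlower}.

Now take $c_{jk}=\frac{\sqrt N}K\big(\frac b{K\sqrt N}\big)^ku^\top H^kv_j$. Since $K\le\sqrt N$, we have $|c|\ge e^{-CK}|\cK^\top u|$. By \eqref{Z}, the difference $u^\top\cJ Z-\cT c$ consists of the terms containing $\zeta$ and the terms with $k>K$. On $\Omega_0$ its norm is at most $CN(\sqrt\eps+N^{-K/2})|u|\le CNe^{-\ell/2}|u|$. Together with \eqref{Tlower}, this proves the lemma.
\end{proof}

Next we show that every set of rows of $\cK$ contains a large minor. For large sets we compare $H$ with a Gaussian matrix, but only through the few matrix-vector products that determine the Krylov vectors. The Gaussian conditioning used below is classical; see \cite{Trotter,Bolt}.

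\begin{lemma}\label{large}
Let $K_1=\lfloor K/2\rfloor$ and $n=dK_1$. With probability $1-o(1)$, for every $S$ with $|S|\ge N^{0.55}$, the matrix with columns $H^kv_j$, $1\le k\le K_1$, $j\le d$, has an $n\times n$ minor with rows in $S$ and modulus at least $e^{-CN/\log N}$.
\end{lemma}
\begin{proof}
Put $q_j=v_j$ for $j\le d$. For $j=1,\dots,n$, let $\beta_jq_{j+d}$ be the component of $Hq_j$ orthogonal to $q_1,\dots,q_{j+d-1}$, with $\beta_j\ge0$ and $|q_{j+d}|=1$. Define
$$
V_j^S=\R^S\cap\{q_1,\dots,q_{j+d-1}\}^\perp,\qquad\beta_j^S=|P_{V_j^S}Hq_j|,\qquad\cA_j=\sigma(Hq_1,\dots,Hq_j).
$$
The vectors $q_1,\dots,q_{j+d-1}$ are $\cA_{j-1}$-measurable, and $\beta_j^S=\beta_j$ when $S=\{1,\dots,N\}$.

Let $\mu$ be the law of $H$, and let $\nu$ be the law on symmetric matrices with density proportional to $\exp(-N|H|_F^2/4)$. Each $Hq_j$ is a linear function of $H$ whose coefficients are determined by the preceding ones. By induction, the conditional law of $H$ given $\cA_j$ under $\nu$ is therefore the normalized restriction of the Gaussian density to $H+\cL_j$, where
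$$
\cL_j=\{G=G^\top:Gq_1=\dots=Gq_j=0\}.
$$
In particular, under $\nu$ and given $\cA_{j-1}$, the variable $N(\beta_j^S)^2$ is chi-square with $\dim V_j^S\ge|S|/2$ degrees of freedom. So all $\beta_j$ are positive almost surely under $\nu$, and hence under $\mu$. For $s=|S|/4$, the negative moments of the chi-square law give
$$
\E_\nu[(\beta_j^S)^{-s}\mid\cA_{j-1}]\le(CN/|S|)^{s/2}\le e^{CN}.
$$
By Markov's inequality, for any $C_1>0$,
\begin{equation}\label{nubound}
\nu\Big(\prod_{j\le n}\beta_j^S\le e^{-C_1nN/|S|}\Big)\le e^{(C-C_1/4)nN}.
\end{equation}

We transfer this bound to $\mu$. On $\cA_n$, the density of $\mu$ with respect to $\nu$ is the ratio of the integrals of their Lebesgue densities over $H+\cL_n$. This subspace has codimension $p\le nN$. Under $\mu$, the orthonormal coordinates $H_{ii}$ and $\sqrt2H_{ij}$ are independent with densities at most $\kappa\sqrt N$. By Lemma \ref{section}, the numerator is at most $(\kappa\sqrt{eN})^p$. The denominator equals
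$$
\Big(\frac N{4\pi}\Big)^{p/2}\exp\Big(-\frac N4|P_{\cL_n^\perp}H|_F^2\Big),\qquad\text{and}\qquad|P_{\cL_n^\perp}H|_F^2\le2\sum_{j\le n}|Hq_j|^2 .
$$
So the density is at most $e^{CnN}$ on the event $\{\max_{j\le n}|Hq_j|\le C_0\}\in\cA_n$, which has $\mu$-probability $1-o(1)$. Take $C_1$ large and sum \eqref{nubound} over at most $2^N$ sets. With $\mu$-probability $1-o(1)$ we obtain
\begin{equation}\label{betas}
\max_{j\le n}\beta_j\le C_0,\qquad\prod_{j\le n}\beta_j^S\ge e^{-C_1nN/|S|}\quad\text{whenever }|S|\ge N^{0.55}.
\end{equation}

List the Krylov vectors as $z_j=v_j$ for $j\le d$ and $z_{j+d}=Hz_j$. By induction, $z_j\in\chi_jq_j+\mathrm{span}(q_1,\dots,q_{j-1})$, where $\chi_j=1$ for $j\le d$ and $\chi_{j+d}=\chi_j\beta_j$. Each $\chi_j$ is a product of some of the $\beta_i$. Thus \eqref{betas} for the full set gives $\chi_j\ge e^{-Cn}$. After restriction to the coordinates in $S$, the distance from $z_{j+d}$ to the span of its predecessors is $|P_{V_j^S}z_{j+d}|=\chi_j\beta_j^S$. The restrictions of $z_{d+1},\dots,z_{d+n}$ therefore span a volume of at least $\exp(-Cn^2-CnN^{0.45})$. By the Cauchy--Binet formula, some minor is at least $N^{-n/2}$ times this volume. Since $n=O(\sqrt{N/\log N})$, the lemma follows.
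\end{proof}

\begin{lemma}\label{small}
There is a deterministic unit vector $v\in V$ such that, with probability $1-o(1)$, every $S$ with $1\le|S|=k\le N^{1/8}$ satisfies
$$
\big|\det[(H^jv)_i]_{i\in S,\,0\le j<k}\big|\ge N^{-Ck^3}.
$$
\end{lemma}
\begin{proof}
From $1=(Q_N)_{ii}\le N|P_Ve_i|^2+\eps$ we get $|P_Ve_i|^2\ge1/(2N)$. Hence, with positive probability, a standard Gaussian vector in $V$ has norm at most $N$ and all coordinates at least $N^{-2}$ in modulus. This gives a unit vector $v\in V$ with $|v(i)|\ge N^{-3}$ for all $i$, and settles the case $k=1$.

Let $S=\{i_1,\dots,i_k\}$ with $k\ge2$. Condition on all entries except the $m_{i_si_s}$. Write $m_{i_si_s}=st+z_s$ with $z_1=0$. This change of variables has Jacobian one, and $|z_s|\le k+1$. For fixed $z$, the entry $(H^jv)_{i_s}$ is a polynomial in $t$ of degree $j$ with leading coefficient $(s/\sqrt N)^jv(i_s)$. By Vandermonde's formula, the determinant has degree $p=\binom k2$ and a leading coefficient of modulus at least $N^{-p/2-3k}$. Its modulus is thus at least $N^{-p/2-3k-3kp}$ unless $t$ lies within $N^{-3k}$ of a complex root. This exceptional event has probability at most $\kappa^k(2k+2)^{k-1}\cdot2pN^{-3k}\le N^{-2k}$. Summing over $S$ finishes the proof.
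\end{proof}

We now prove recovery when some bits are given in advance. Pairs $ij$ are unordered and may be loops. A loop counts once in the degree of its vertex.

\begin{proposition}\label{decode}
Fix $\eta\in(0,1]$ with $\eta\log2<2\theta$. Let $U$ be a deterministic set of pairs with all degrees at most $\eta N$. Then $a_U$ can be recovered from $(w,a_{U^c},X)$ with probability $1-o(1)$, uniformly in $U$.
\end{proposition}
\begin{proof}
\emph{Step 1: the estimator.} Choose any completion of $a_{U^c}$ whose matrix $M_N'$ satisfies
$$
\Big\|P_{V^\perp}\Big(Z-\frac bNM_N'\cJ Z\Big)\Big\|\le|\sigma|Ne^{-\ell/2}.
$$
For the true matrix the left side is $|\sigma|\sqrt\eps\|\zeta\|$, by \eqref{Z} and $\widehat V=V$. So the true matrix passes with probability $1-o(1)$. If $M_N+D$ also passes, then $\|P_{V^\perp}D\cJ Z\|\le CN^2e^{-\ell/2}$. Applying Lemma \ref{time} to the rows of $P_{V^\perp}D$, we get
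\begin{equation}\label{fake}
|P_{V^\perp}D\cK|_F\le\tau:=e^{-\ell/2+CK}.
\end{equation}
Condition on $(a,M_N)$, assuming $\|H\|_{op}\le C_0$ and the conclusions of Lemmas \ref{large} and \ref{small}. Then $\cK$ is fixed. A wrong completion flips the bits in a nonempty set $\cE\subset U$. Its matrix $D$ vanishes outside $\cE$. The entries $D_{ij}=w_{ij}^{1-a_{ij}}-m_{ij}$, $ij\in\cE$, are conditionally independent with densities at most $\kappa$. Let $\pi(\cE)$ be the conditional probability of \eqref{fake}. It suffices to prove $\sum_\cE\pi(\cE)=o(1)$.

\emph{Step 2: one row.} Let $\cK_j$ be the rows of $\cK$. Let $\rho(S)$ be the supremum of $\PP(|\sum_{j\in S}\xi_j\cK_j-z|\le2\tau)$ over all $z$ and all independent $\xi_j$ with densities at most $\kappa$. If $\cK$ has an $n\times n$ minor $\Delta$ with rows in $S$, a change of variables gives $\rho(S)\le(4\kappa\tau)^n/|\Delta|$. Lemma \ref{large} and $K_1=\ell/(2\log N)+O(1)$ therefore give
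\begin{equation}\label{rholarge}
\log\rho(S)\le-\frac{dK_1\ell}2+\frac{dK_1^2}2\log N+o(N)=-(\theta-o(1))N\qquad(|S|\ge N^{0.55}).
\end{equation}
A change of orthonormal basis in $V$ multiplies $\cK$ on the right by an orthogonal matrix and preserves $\rho$. So we may also use the vector $v$ of Lemma \ref{small} as a basis vector. For every $S$ and $k=\min\{|S|,\lfloor N^{1/8}\rfloor\}$, this gives
\begin{equation}\label{rhosmall}
\log\rho(S)\le-k\ell/2+CkK+Ck^3\log N\le-k\ell/3 .
\end{equation}

\emph{Step 3: removing the projection.} Suppose that $\cE$ touches $s$ vertices. Since $Q_N\succeq c_0NP_V$, we have $|P_Ve_i|^2\le1/(c_0N)$. If $s\le c_0N/2$, every vector $x$ supported on these vertices satisfies $|P_Vx|^2\le|x|^2/2$, so \eqref{fake} implies $|D\cK|_F\le2\tau$. If $s>c_0N/2$, note that $P_VD\cK$ lies in a ball of radius $CN$ in a space of dimension $d^2(K+1)$. This ball has a $\tau$-net of at most $e^{CK\ell}\le e^{Cs}$ points. In both cases,
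$$
\pi(\cE)\le e^{Cs}\sup_G\PP(|D\cK-G|_F\le2\tau),
$$
where $G$ ranges over deterministic matrices.

\emph{Step 4: all rows.} For an ordering $\prec$ of the vertices, let $S_i=\{j\preceq i:ij\in\cE\}$. Expose the rows of $D$ in decreasing order. When row $i$ is reached, the entries $D_{ij}$, $j\in S_i$, have not yet been exposed. Hence $\pi(\cE)\le e^{Cs}\prod_i\rho(S_i)$ for every ordering.

Let $n_i$ be the degree of $i$ in $\cE$. Call $i$ heavy if $n_i\ge N^{0.6}$ and light if $1\le n_i<N^{0.6}$. For a uniformly random ordering, $|S_i|$ is uniform on $\{0,\dots,n_i\}$, or on $\{1,\dots,n_i\}$ if $ii\in\cE$. For a heavy vertex, \eqref{rholarge} shows that the mean of $-\log\rho(S_i)$ is at least $(\theta-o(1))N$. For a light vertex, \eqref{rhosmall} shows that it is at least
$$
\frac\ell6\min\{n_i/2,\lfloor N^{1/8}\rfloor\}\ge3n_i\log N .
$$
Averaging the logarithm of our bound over the orderings gives
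$$
\pi(\cE)\le\prod_{i\text{ heavy}}e^{-(\theta-o(1))N}\prod_{i\text{ light}}e^CN^{-3n_i}.
$$

The set $\cE$ is determined by the set of heavy vertices, the pairs of $\cE$ inside it, and the neighbours of each light vertex. A set of $h$ vertices contains at most $h(\eta N+1)/2$ pairs of $U$. Consequently,
$$
\sum_{\cE\ne\emptyset}\pi(\cE)\le\Big(1+2^{(\eta N+1)/2}e^{-(\theta-o(1))N}+e^C\sum_{k\ge1}N^kN^{-3k}\Big)^N-1 .
$$
This tends to zero because $\eta\log2<2\theta$.
\end{proof}

The remaining step compares the information with and without revealed bits, a device familiar from coding theory \cite{MMU}.

\begin{proof}[Proof of Theorem \ref{sharp}]
Note that $2\theta=(\gamma/\gamma_*)^2\log2$. If $\gamma>\gamma_*$, apply Proposition \ref{decode} with $\eta=1$ and $U$ the set of all pairs. When $\gamma=\infty$, first replace $\ell$ by $2\gamma_*\sqrt{N\log N}$. This gives exact recovery, and Fano's inequality gives the limit $(\log2)/2$.

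Let $\gamma\le\gamma_*$. Applying Proposition \ref{upper} conditionally on $w$, with $r=d$, we obtain
\begin{equation}\label{Iupper}
\cI(a;X\mid w)\le(\theta+o(1))N^2 .
\end{equation}
Suppose $\gamma>0$ and fix $0<\eta<(\gamma/\gamma_*)^2$. For $s=1,\dots,N$, let $U_s$ consist of the pairs $ij$ such that $i+j-s$ is congruent modulo $N$ to one of $1,\dots,\lfloor\eta N\rfloor$. All degrees of $U_s$ equal $\lfloor\eta N\rfloor$. By Proposition \ref{decode} and Fano's inequality,
\begin{equation}\label{Ilower}
\cI(a_{U_s};X\mid w,a_{U_s^c})\ge\Big(\frac{\eta\log2}2-o(1)\Big)N^2 .
\end{equation}
The left side is at most $\cI(a;X\mid w)$. Letting $\eta\uparrow(\gamma/\gamma_*)^2$ proves the formula for the limit.

By the independence of the bits, the chain rule, \eqref{Iupper} and \eqref{Ilower},
$$
\sum_{ij\notin U_s}\cI(a_{ij};X\mid w)\le\cI(a_{U_s^c};X\mid w)\le\Big(\theta-\frac{\eta\log2}2+o(1)\Big)N^2 .
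$$
Each pair lies outside $U_s$ for a fraction at least $1-\eta$ of the values of $s$. If $\gamma<\gamma_*$, averaging over $s$ and letting $\eta\uparrow(\gamma/\gamma_*)^2<1$ shows that $\sum_{i\le j}\cI(a_{ij};X\mid w)=o(N^2)$. For $\gamma=0$, this estimate and the formula for the limit follow directly from \eqref{Iupper}. By Pinsker's inequality, any guess of $a_{ij}$ is correct with probability at most $\frac12+\sqrt{\cI(a_{ij};X\mid w)/2}$. Averaging over the pairs and using Jensen's inequality completes the proof.
\end{proof}

We close the section with two examples built on the correlation matrices of \cite[Sec.~5]{XGH}.

\begin{example}
Let $Q_N=(1-\eps)\mathbf 1\mathbf 1^\top+\eps I$, $M\equiv\frac12$ and $X_0=0$. For a fixed small $\delta>0$, let $w_{ij}^0$ and $w_{ij}^1$ be uniform on $[0,\delta]$ and $[1-\delta,1]$. Then $M_N$ is a perturbed Erd\H os--R\'enyi graph with loops, and $\gamma_*=2\sqrt{\log2}$ for every such $\delta$. The choice $\eps=1/(2N)$ of \cite[Ex.~5.2]{XGH} has $\gamma=0$ and lies on the private side.
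\end{example}

\begin{example}
Let $Q_N=(1-\eps)[\cos(\pi(i-j)/N)]_{ij}+\eps I$, $M(x,y)=\frac12\cos(\pi(x-y))$ and $X_0=0$. Let both candidates be uniform on $\bar M_N(i,j)+[-\frac12,\frac12]$. The space $V$ is spanned by $(\cos(\pi i/N))_i$ and $(\sin(\pi i/N))_i$, and it contains the cell averages of $\cos\pi x$ and $\sin\pi x$. Thus $d=2$ and $\gamma_*=\sqrt{2\log2}$.
\end{example}

When $\eps\to0$, both examples satisfy the hypotheses of \cite[Th.~5.1]{XGH} almost surely. The strategies are therefore asymptotically socially optimal on both sides of the threshold.

\section{Unweighted graph case}
\qquad We turn to Problem (P2), where the graphon need not be aligned with the noise.

\begin{theorem}\label{simple}
Let Assumptions \ref{noise} and \ref{bern} hold.

(i) If $\gamma<\infty$, then $\cI(M_N;X,W^1)\le((L+2)\gamma^2/8+o(1))N^2$. Observing $(X,W^1)$ raises the best expected fraction of correctly guessed entries by at most $\gamma\sqrt{(L+2)/8}+o(1)$.

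(ii) If $\gamma>3$, some estimator based on $(X,W^1)$ equals $M_N$ with probability $1-o(1)$.
\end{theorem}

Part (ii) rests on a statement about fixed graphs, in which integrality takes the place of the random candidates.

\begin{proposition}\label{fixed}
Let Assumption \ref{noise} hold with $\gamma>3$, and let $X_0$ be as in Assumption \ref{bern}. There is an estimator based on $(X,W^1,\dots,W^d)$ which equals $M_N$ with probability $1-o(1)$, uniformly over the symmetric $\{0,1\}$-matrices whose eigenvalues all have multiplicity at most $\frac12\sqrt{N\log N}$.
\end{proposition}
\begin{proof}
In this proof put $\ell=3\sqrt{N\log N}$, so that $\eps\le e^{-\ell}$ and the multiplicities are at most $\ell/6$. The processes $Y$ and $Z$ are now observed. Choose any symmetric $\{0,1\}$-matrix $M_N'$ with
$$
\Big\|Z-Y-\frac bN(M_N'-\bar M_N)\cJ Z\Big\|\le|\sigma|Ne^{-\ell/2}.
$$
With probability $1-o(1)$, the true matrix passes this test and $|\xi|\le N$. If another matrix also passes, a nonzero row $u$ of $M_N'-M_N$ satisfies
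\begin{equation}\label{badu}
\|u^\top\cJ Z\|\le CN^2e^{-\ell/2},\qquad|\xi|\le N .
\end{equation}
There are at most $N2^N$ possible rows $u$, all in $\{0,\pm1\}^N$.

Fix $u$ and the noise path. Changing $\xi$ by $\Delta$ changes $Z_t$ by $N^{-1}e^{tbM_N/N}\Delta$. If $\Delta$ is the difference of two values of $\xi$ satisfying \eqref{badu}, then $|\Delta|\le2N$ and
$$
\Big\|\sum_{k\ge0}\Big(\frac bN\Big)^k(u^\top M_N^k\Delta)\frac{t^{k+1}}{(k+1)!}\Big\|\le CN^3e^{-\ell/2}.
$$
Let $J=\lceil2\ell/\log N\rceil$. The terms with $k\ge J$ have total norm at most $N^{3/2}C^J/J!\le e^{-\ell/2}$. For $k<J$ we have $(k+1)!\le N^{k/2}$. Thus \eqref{poly} gives
$$
|u^\top M_N^k\Delta|\le e^{-(1/2-o(1))\ell}N^{3k/2}\qquad(k<J).
$$
Let $k(u)$ be the dimension of $\mathrm{span}\{M_N^ku:k\ge0\}$. Put $n_0=\lfloor\ell/(3\log N)\rfloor$ and $n=\min\{k(u),n_0\}$. The integer vectors $u,\dots,M_N^{n-1}u$ are linearly independent, so their Gram determinant is at least one. Hence the Gaussian vector $(u^\top M_N^k\xi)_{k<n}$ has density at most one. The event \eqref{badu} therefore has probability at most
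\begin{equation}\label{pu}
\exp\Big(-\Big(\frac12-o(1)\Big)n\ell+\frac34n^2\log N\Big)\le e^{-(1/4-o(1))n\ell}.
\end{equation}

For $n=n_0$ this bound is $e^{-(3/4-o(1))N}$. As $\log2<3/4$, the sum over the corresponding rows tends to zero. If $k(u)=n<n_0$, then $u$ lies in a sum of $n$ eigenspaces of $M_N$. There are at most $N^n$ such sums. Each has dimension at most $n\ell/6$ and so contains at most $3^{n\ell/6}$ points of $\{0,\pm1\}^N$. Since $(\log3)/6<1/4$, the sum of \eqref{pu} over these rows also tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{simple}]
For (i), condition on $X_0$, which is independent of $M_N$, and apply the second part of Proposition \ref{upper} with $r=L+2$. The entries are independent, so the average of $\cI(m_{ij};X,W^1)$ over $i<j$ is at most $(L+2)\gamma^2/4+o(1)$. The inequalities of Pinsker and Jensen give the claim on guessing.

For (ii), it remains to bound the multiplicities. Suppose that $\lambda$ has multiplicity $k>\frac12\sqrt{N\log N}$. The symmetric matrix $M_N-\lambda I$ has rank $N-k$. So there is a set $S$ of size $k$ such that its principal submatrix on $S^c$ is invertible and has zero Schur complement. Fix $S$ and condition on all entries with an index in $S^c$. For $i\in S$, the number $\lambda$ is an eigenvalue of the principal submatrix of $M_N$ on $S^c\cup\{i\}$, which is now known. This leaves at most $N$ values of $\lambda$. Each of them determines all entries inside $S$ through the Schur complement. A union bound shows that such an eigenvalue exists with probability at most
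$$
\sum_{k>\frac12\sqrt{N\log N}}\binom NkN(1-\delta)^{\binom k2}=o(1).
$$
Proposition \ref{fixed} now applies.
\end{proof}

\section{Conclusions and future work}
\qquad In the two models studied here, the strategies of \cite{XGH} hide a typical link as long as $\log(1/\eps_N)=o(\sqrt{N\log N})$. They expose the whole graph once $\log(1/\eps_N)$ exceeds a constant multiple of $\sqrt{N\log N}$. For two-candidate weights with aligned data, we determined the constant and showed that the transition is all-or-nothing. The exact constant remains open for unweighted graphs, and for graphons that are not aligned with the noise. Our privacy statements are averages over the prior for an observer who does not disturb the system, and they do not assert differential privacy. Agents who deviate in order to probe the graph, and recovery in polynomial time, are natural subjects for further study.

\begin{thebibliography}{99}\small
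\bibitem{Ball} K. Ball, Volumes of sections of cubes and related problems, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, Springer, 1989, 251--260.
\bibitem{BIM} J. Bento, M. Ibrahimi and A. Montanari, Information theoretic limits on learning stochastic differential equations, arXiv:1103.1689.
\bibitem{Bolt} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Comm. Math. Phys.} 325 (2014), 333--366.
\bibitem{DHS} H. Du, S. Ha and O. Sol\'e-Pi, Sharp threshold for network recovery from voter model dynamics, arXiv:2504.04748.
\bibitem{DC} A. Dunyak and P. E. Caines, Quadratic optimal control of graphon Q-noise linear systems, arXiv:2407.00212.
\bibitem{GKZ} D. Gamarnik, E. C. K{\i}z{\i}lda\u g and I. Zadik, Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection, \emph{IEEE Trans. Inform. Theory} 67 (2021).
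\bibitem{GC} S. Gao and P. E. Caines, Graphon control of large-scale networks of linear systems, \emph{IEEE Trans. Automat. Control} 65 (2020), 4090--4105.
\bibitem{HCM} M. Huang, P. E. Caines and R. P. Malham\'e, Social optima in mean field LQG control: centralized and decentralized strategies, \emph{IEEE Trans. Automat. Control} 57 (2012), 1736--1751.
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--252.
\bibitem{KCG} V. Katewa, A. Chakrabortty and V. Gupta, Protecting privacy of topology in consensus networks, \emph{Proc. American Control Conference}, 2015.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.
\bibitem{Lehec} J. Lehec, Representation formula for the entropy and functional inequalities, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013), 885--899.
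\bibitem{Li1} Y. Li et al., Preserving topology of network systems: metric, analysis, and optimal design, arXiv:2307.16705.
\bibitem{Li2} Y. Li, J. He, J. M. Hendrickx and D. V. Dimarogonas, Preserving topology privacy of network systems by feedback: conditions and distributed design, arXiv:2605.15743.
\bibitem{LS} F. Liu and J. Siemons, Unlocking the walk matrix of a graph, arXiv:1911.00062.
\bibitem{LPP} G. Livshyts, G. Paouris and P. Pivovarov, On sharp bounds for marginal densities of product measures, \emph{Israel J. Math.} 216 (2016), 877--889.
\bibitem{Lovasz} L. Lov\'asz, \emph{Large Networks and Graph Limits}, American Mathematical Society, 2012.
\bibitem{MMU} C. M\'easson, A. Montanari and R. Urbanke, Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, \emph{IEEE Trans. Inform. Theory} 54 (2008), 5277--5307.
\bibitem{OT} S. O'Rourke and B. Touri, On a conjecture of Godsil concerning controllable random graphs, \emph{SIAM J. Control Optim.} 54 (2016), 3347--3378.
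\bibitem{RXZ} G. Reeves, J. Xu and I. Zadik, The all-or-nothing phenomenon in sparse linear regression, \emph{Proc. Conference on Learning Theory}, 2019.
\bibitem{RV} M. Rudelson and R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions, \emph{Int. Math. Res. Not.} (2015), 9594--9617.
\bibitem{SZ} T. Steinke and L. Zakynthinou, Reasoning about generalization via conditional mutual information, \emph{Proc. Conference on Learning Theory}, 2020.
\bibitem{Trotter} H. F. Trotter, Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szeg\H o, \emph{Adv. Math.} 54 (1984), 67--82.
\bibitem{TP} A. Tsiamis and G. J. Pappas, Linear systems can be hard to learn, arXiv:2104.01120.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{XGH} D.-X. Xu, Z. Gou and N.-J. Huang, Social optima in linear quadratic graphon field control: analysis via infinite dimensional approach, arXiv:2412.19082.
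\end{thebibliography}
\end{document}
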